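# Conditional Hardness of the Simultaneous Sparse Approximation Problem With Nearly Orthogonal Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—When several responses are generated by the same few columns of an overcomplete dictionary, the task is to identify those columns. Wipf and Rao showed that, without noise, sparse Bayesian learning succeeds under a spark condition alone if the active sources are exactly orthogonal. We ask whether any efficient algorithm can do the same for nearly orthogonal sources. In the worst case the answer is no, assuming that for some $c>0$ satisfiability has no randomized $2^{O(n^c)}$-time algorithm. For every fixed $\epsilon>0$, recovery is intractable even when the $N\times M$ dictionary has full spark, $M/N$ is bounded by a polynomial in $1/\epsilon$, at most $\epsilon N$ sources are active, and their correlation matrix has no eigenvalue above $1+\epsilon$. The dictionary may also be required to have a polylogarithmic restricted condition number. Under the same assumption, two thresholds follow for full-spark dictionaries with at most $N/2$ sources. The cumulative source correlation at which tractability ends is exactly one. At large redundancy $R=M/N$, the tolerable excess of the top eigenvalue over one is $R^{-\Theta(1)}$.**

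***Index Terms*—Computational complexity, multiple response models, simultaneous sparse approximation, source correlation, spark, sparse Bayesian learning.**

## I. Introduction

Consider $L$ response vectors produced from one dictionary by the noiseless linear model

$$T=\Phi W \tag{1}$$

where $T\in\mathbb R^{N\times L}$, $\Phi\in\mathbb R^{N\times M}$, and $M>N$. The data do not determine the weights. In source localization, neuroimaging, and compressed sensing, however, only a few rows of $W$ are expected to be nonzero. These rows are the *active sources*, and the problem is to find them.

With one response this is a difficult combinatorial search, but further responses can change its character. Wipf and Rao [1, Th. 1] showed that if the active sources are mutually orthogonal, then multiple response sparse Bayesian learning (M-SBL) has a single stable fixed point, which yields the sparsest solution. The dictionary need only satisfy a spark condition. They regarded exact orthogonality as an idealization of a broader principle, namely that sufficiently uncorrelated sources can be recovered. This paper examines that principle as a worst-case statement about all efficient algorithms.

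### A. Problem Statement

Let $d(W)$ count the nonzero rows of $W$. We wish to compute

$$W_0\triangleq\arg\min_W d(W),\quad\text{s.t. } T=\Phi W \tag{2}$$

and we write $D=d(W_0)$. The spark of $\Phi$ is the size of its smallest dependent set of columns, and $\Phi$ has *full spark* if this equals $N+1$. A solution of (1) with fewer than $\mathrm{spark}(\Phi)/2$ nonzero rows is the unique minimizer in (2). The *restricted condition number* of order $s$ is the ratio of the largest to the smallest value of $\|\Phi x\|_2$ over unit vectors with at most $s$ nonzero entries.

Let $C$ be the $D\times D$ Gram matrix of the active sources after each is scaled to unit norm. Two measures of their correlation are

$$\lambda(W_0)\triangleq\lambda_{\max}(C),\qquad \mu(W_0)\triangleq\max_i\sum_{j\ne i}|C_{ij}|. \tag{3}$$

We call $\mu$ the *cumulative correlation*. Orthogonal sources have $\lambda=1$ and $\mu=0$.

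The condition $\lambda\le1+\epsilon$ is a strong form of near orthogonality. It implies the following:

1) Every pairwise correlation is at most $\epsilon$ in magnitude.
2) Every group of $s$ sources has rank at least $s/(1+\epsilon)$, since its correlation matrix has trace $s$.
3) The sources can be made exactly orthogonal by appending responses that add an $\epsilon$ fraction to the energy of each. To see this, factor $(1+\epsilon)I-C$.

All instances have rational entries. An algorithm *solves* a class of instances if it returns $W_0$ with probability at least $2/3$ on each of them. Our lower bounds use the following assumption, which is implied by the randomized exponential time hypothesis.

*Hypothesis H:* For some $c_0>0$, no bounded-error randomized algorithm decides the satisfiability of Boolean formulas of length $n_0$ in time $2^{O(n_0^{c_0})}$.

### B. Summary

Section II reviews existing algorithms and lower bounds. Section III states the main result. Under Hypothesis H, the condition $\lambda\le1+\epsilon$ does not make (2) tractable for any fixed $\epsilon>0$, even far inside the uniqueness regime. The two thresholds are also derived there.

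Section IV converts a formula into a constraint system with one intended labeling. Section V shows that adding a moderate number of wrong labels creates very few new ways to satisfy the constraints, and turns this property into a full-spark dictionary. Section VI discusses what remains open.

## II. Existing Results

If the active sources are linearly independent and $D<\mathrm{spark}(\Phi)-1$, the active columns are exactly those in the range of $T$. This is the MUSIC criterion [2], [3]. For dependent sources, subspace methods first obtain part of the support by exhaustive search or under restricted isometry conditions [4]. Other guarantees assume random sources [5], [6].

Problem (2) is NP-hard for $L=1$ [7]. More recently, Bhattiprolu *et al.* proved inapproximability of the sparsest vector in a real subspace [8]. Kudria and Luo proved hardness of decoding within the uniqueness radius, for lattices and for codes over finite fields [9]. Lin *et al.* obtained a condition-number barrier for sparse least squares from a small-set expansion hypothesis [10]. These results concern a single unknown vector. Padding such an instance with orthogonal sources raises the rank, but leaves the difficult sources perfectly correlated. Property 2) above excludes any such low-rank core.

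Projecting out the range of $T$ turns (2) into a search for many points in a low-dimensional subspace. Hardt and Moitra [11] gave an algorithm for that problem, which we adapt in the Appendix, and a lower bound based on the small-set expansion hypothesis. Their hard instances come with no spark or uniqueness guarantee.

The closest technique is Khot's quasi-random probabilistically checkable proof [12]. It rests on the same type of hypothesis as ours, as does the bipartite expansion result of Khot and Saket [13]. We follow Khot in combining constant-degree polynomials, a low-degree test, and Fourier analysis. Those results exclude dense sets when the formula is unsatisfiable. Here we must exclude every competing dense set when it is *satisfiable*, down to sets of size one, since a single unintended dependency destroys the spark. We also need every constraint to be satisfied, because this lets us prescribe the source correlations without knowing the support.

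Several other ingredients have known origins. Low-rank moment matrices over $\mathbb F_2$ appear in [14], and our list test is a variant of the quadratic consistency test in [15]. The running sums in Section IV-C play the role of the sum-check protocol [16]. The peeling argument in Section V-C follows the idea of [17].

## III. Limits on Source Correlation

*Theorem 1:* Assume Hypothesis H. There is a constant $A$, depending only on $c_0$, such that for every fixed $\epsilon\in(0,1/2]$, no randomized polynomial-time algorithm solves (2) on the instances satisfying

$$\mathrm{spark}(\Phi)=N+1,\quad M\le\epsilon^{-A}N,\quad D\le\epsilon N,\quad \lambda(W_0)\le1+\epsilon. \tag{4}$$

This remains true if either one of the following requirements is added:

a) $\mu(W_0)\le1+\epsilon$;

b) the restricted condition number of order $D/\epsilon$ is at most $(\log M)^{A'}$, where $A'$ depends only on $c_0$ and $\epsilon$.

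*Proof:* See Sections IV and V. ■

By property 3), each instance in (4) would satisfy the hypotheses of [1, Th. 1] after an $\epsilon$ fraction of additional source energy was observed. Without those responses, no polynomial-time method succeeds on the whole class. This includes M-SBL with any polynomial budget of iterations, precision, and restarts. Part b) shows that the difficulty does not require a numerically unstable solution.

Some redundancy is necessary for this conclusion, as an adaptation of [11] shows.

*Proposition 1:* If $\Phi$ has full spark, $D\le N/2$, and $\lambda(W_0)\le1+N/(2M)$, then (2) can be solved in deterministic polynomial time.

*Proof:* See the Appendix. ■

*Corollary 1:* Assume Hypothesis H, and consider instances with full spark and $D\le N/2$.

1) For fixed $\mu_0$, the class with $\mu\le\mu_0$ is solvable in polynomial time if $\mu_0<1$, and is not if $\mu_0>1$.
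2) Let $\epsilon^*(R)$ be the supremum of those $\epsilon$ for which the class with $M\le RN$ and $\lambda\le1+\epsilon$ is solvable in polynomial time. For $R\ge2^A$,
$$\frac1{2R}\le\epsilon^*(R)\le R^{-1/A}.$$

*Proof:* If $\mu<1$, then $C$ is strictly diagonally dominant and hence nonsingular, so MUSIC applies. The remaining statements follow from Theorem 1 and Proposition 1. ■

## IV. From Satisfiability to a Constraint System

Apply the Valiant–Vazirani reduction [18] and introduce one variable per gate. After padding, this maps a formula of length $n_0$ to a system of quadratic equations over $\mathbb F_2$ in $n=n_0^{c_1}$ unknowns, where $c_1$ is an absolute constant. Every solution gives a satisfying assignment. If the formula is satisfiable, then with probability $\Omega(1/n_0)$ there is exactly one solution. The analysis assumes this event and calls the solution $x^*$. None of the constructions requires knowing $x^*$.

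Fix an integer $h>15c_1/c_0$. A polynomial has *low degree* if its total degree is at most $3h$. Set

$$b=2^{h+1}+4,\qquad \kappa=\binom{b+2+3h}{3h},\qquad k=2\kappa+1.$$

Given a constant $\rho\in(0,1/2]$, put $\eta=(\rho/2)^k/(2k^2)$. Let $j\ge3$ be the least integer with $512j^32^{-j}\le\eta/4$. Set $\ell=4^j$, and let $q$ be the least power of two with $q\ge\ell/\eta$. Then

$$1/\rho\le q\le\rho^{-A_0} \tag{5}$$

where $A_0$ depends only on $h$.

Let $\mathbb K$ be the field with $q$ elements and $\mathbb F$ its extension of degree $\lceil\log^2n\rceil$. Write $Q=|\mathbb F|$, and let $\mathrm{Tr}:\mathbb F\to\mathbb K$ be the trace. Finally, set $m=\lceil n^{15/h}\rceil$ and $\nu=3hm$.

Asymptotic notation refers to $n\to\infty$ with $h$ and $\rho$ fixed. We repeatedly use the fact that a nonzero polynomial of degree $e$ over $\mathbb F$ vanishes at a uniform point with probability at most $e/Q$.

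### A. Linearization

Let $\mathcal M_i$ be the space of functions $\mathbb F_2^n\to\mathbb F_2$ of degree at most $i$. Let $V$ consist of the linear functionals $\Lambda$ on $\mathcal M_{14}$ that vanish on every product of a defining quadratic with an element of $\mathcal M_{12}$. It contains $\Lambda^*$, evaluation at $x^*$, and has dimension at most $n^{14}$.

*Lemma 1:* If $\Lambda\in V\setminus\{0,\Lambda^*\}$, then the bilinear form $\Lambda(gg')$ on $\mathcal M_7$ has rank at least six.

*Proof:* Translate so that $x^*=0$. Choose a smallest nonempty set $I$ whose monomial satisfies $\Lambda(x_I)=1$.

Suppose $|I|\ge4$. Take rows $x_{I'}$ and columns $x_{I\setminus I''}$, where $I',I''\subset I$ have size $\lfloor|I|/2\rfloor$. By minimality of $I$, they form an identity matrix of order at least six.

Now suppose $|I|\le3$. Call a subcube of $\{x_I=1\}$ *live* if its indicator $g$ has $\Lambda(g)=1$. Given a live $g$ of degree at most five, put $y_i=\Lambda(gx_i)$. If $\Lambda(gx_ix_{i'})=y_iy_{i'}$ for all $i,i'$, then $y$ solves the quadratic system. This is impossible, since $y_i=1$ for $i\in I$.

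Split $g$ into four parts according to a pair $(x_i,x_{i'})$ for which the equality fails. An odd number of the parts are live. If exactly one were live, the equality would hold, so three are live. Two rounds of splitting, starting from $x_I$, give nine disjoint live subcubes of degree at most seven. Their indicators give an identity submatrix of order nine. ■

### B. List Tests

Let $V_{\mathbb F}$ be the $\mathbb F$-span of $V$. Independently for each $\tau\in\{1,\ldots,m\}^h$, draw uniform $g_1,\ldots,g_j,g'_1,\ldots,g'_j\in\mathcal M_7$ and $\Theta\in\mathbb F^{j\times j}$. Define

$$\psi_\tau(\Lambda)=\sum_{i,i'}\Theta_{ii'}\Lambda(g_ig'_{i'}),\qquad \mathcal L_\tau=\{y^T\Theta y':y,y'\in\mathbb F_2^j\}.$$

Then $|\mathcal L_\tau|\le\ell$ and $\psi_\tau(\Lambda^*)\in\mathcal L_\tau$.

*Lemma 2:* With probability $1-o(1)$, every $\Lambda\in V_{\mathbb F}\setminus\mathbb F\Lambda^*$ satisfies

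$$m^{-h}\sum_\tau\#\{u\in\mathcal L_\tau:\psi_\tau(\Lambda)=\Lambda(1)u\}\le\eta. \tag{6}$$

*Proof:* Expand $\Lambda$ in a basis of $\mathbb F$ over $\mathbb F_2$. Some component $\Lambda'$ lies in $V\setminus\{0,\Lambda^*\}$.

In a binary space of dimension at least $e+3$, the probability that $j$ independent uniform vectors span at most $e$ dimensions is at most $\binom je8^{e-j}$. Apply this with $e=3$ to the functionals $\Lambda'(g_i\,\cdot)$, using Lemma 1. If they span at least four dimensions, apply it with $e=1$ to the columns of $[\Lambda'(g_ig'_{i'})]$. This matrix therefore has rank at least two, except with probability at most $j^38^{3-j}$.

When its rank is at least two, $[\Lambda(g_ig'_{i'})]$ differs from every $\Lambda(1)yy'^T$. Each pair $(y,y')$ then contributes to (6) with probability $1/Q$ over $\Theta$. Thus each summand has mean at most $\ell/Q+512j^32^{-j}\le\eta/2$.

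The $m^h\ge n^{15}$ summands are independent and lie in $[0,\ell]$. Hoeffding's inequality and a union bound over at most $Q^{n^{14}}$ functionals finish the proof. ■

We assume (6) from now on. It implies that the map $\Lambda\mapsto((\psi_\tau(\Lambda))_\tau,\Lambda(1))$ is injective. Call its image $U$, and let $(u^*,1)$ be the image of $\Lambda^*$.

### C. Polynomial Encoding

The nonzero subspace $U$ is the solution set of $m^h$ linear equations, which we write as

$$\sum_\tau G_{\tau'\tau}u_\tau=\xi G_{0,\tau'},\qquad \tau'\in\{1,\ldots,m\}^h. \tag{7}$$

We encode $U$ so that all these equations can be checked by reading $b$ values.

Let $w,z,z'$ each consist of $h$ vectors in $\mathbb F^m$, and put $\mathbf e_\tau=(e_{\tau_1},\ldots,e_{\tau_h})$. Let $G(w,z')$ and $G_0(w)$ be the multilinear forms with $G(\mathbf e_{\tau'},\mathbf e_\tau)=G_{\tau'\tau}$ and $G_0(\mathbf e_{\tau'})=G_{0,\tau'}$.

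Let $\sigma$ be the shift $e_1\mapsto e_2\mapsto\cdots\mapsto e_m\mapsto0$. For a multi-index $i$, the map $\sigma^i$ applies $\sigma^{i_l}$ to the $l$th vector. For $t\in\mathbb F^h$, let $t\circ w$ scale the $l$th vector by $t_l$, and put $[t]=\prod_lt_l$.

Given a low-degree $F(w,z,z')$ on $\mathbb F^\nu$, write $f(z)=F(0,z,0)$ and $H=F-f$. Consider the polynomial identities

$$F(t\circ w,t'\circ z,t''\circ z')=[t][t'][t'']H(w,z,z')+[t']f(z) \tag{8}$$

$$\sum_{i\in\{0,1\}^h}H(w,\sigma^iz,\sigma^iz')=G(w,z')f(z) \tag{9}$$

$$H(w,\mathbf e_{\mathbf 1},\mathbf e_{\mathbf 1})=\xi G_0(w). \tag{10}$$

Comparing coefficients in $t,t',t''$ shows that (8) holds exactly when $f$ and $H$ are multilinear forms. On such forms, shifting the $l$th vectors of $z$ and $z'$ is a nilpotent operator $S_l$, and these operators commute. The left side of (9) is $\prod_l(I+S_l)H$. In characteristic two, (9) therefore has the unique solution

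$$H(w,z,z')=\sum_{i\in\{0,\ldots,m-1\}^h}G(w,\sigma^iz')f(\sigma^iz).$$

Identity (10) now reduces to (7) with $u_\tau=f(\mathbf e_\tau)$. Hence the solutions $(F,\xi)$ of (8)–(10) correspond linearly and bijectively to $U$. Let $(F^*,1)$ correspond to $(u^*,1)$.

A *test* draws $t,t',t'',w,z,z',\tau$ uniformly. It forms a vector $\Psi F\in\mathbb F^4$ whose entries are the difference of the two sides of (8), the same difference for (9), the left side of (10), and $f(\mathbf e_\tau)$. This is a linear function of the values of $F$ at $b$ points $p_1,\ldots,p_b$, which may repeat. Put

$$\mathcal Y=\{(0,0,G_0(w),u):u\in\mathcal L_\tau\},\qquad \mathrm{acc}(F,\xi)=\#\{y\in\mathcal Y:\Psi F=\xi y\}.$$

*Lemma 3:* Every test has $\Psi F^*\in\mathcal Y$. If $F$ has low degree and $(F,\xi)$ is not a multiple of $(F^*,1)$, then $\mathrm E[\mathrm{acc}(F,\xi)]\le\eta$.

*Proof:* The first claim holds by construction. If one of (8)–(10) fails as an identity, the expectation is at most $6h\ell/Q=o(1)$. Otherwise apply (6). ■

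### D. The Constraint System

The variables are the elements $v=(\zeta,\alpha)$ of $\mathcal V=\mathbb F^\nu\times\mathbb F$, and labels lie in $\mathbb K$. The intended labeling is

$$a^*(\zeta,\alpha)=\mathrm{Tr}(\alpha F^*(\zeta)).$$

A pair $(v,a)$ is *true* if $a=a^*(v)$ and *false* otherwise.

Let $\mathcal P$ be the $\kappa$-dimensional space of low-degree polynomials on $\mathbb F^{b+2}$. Call a tuple $r_1,\ldots,r_k\in\mathbb F^{b+2}$ *generic* if it has two properties. Evaluation at any $\kappa$ of the points is a bijection from $\mathcal P$ to $\mathbb F^\kappa$, and any two of the points are linearly independent in their last two coordinates. A uniform tuple is generic with probability $1-O(1/Q)$.

A constraint is generated by the following steps.

1) Draw a test. Let $\pi:\mathbb F^{b+2}\to\mathbb F^\nu$ be the linear map sending the first $b$ unit vectors to $p_1,\ldots,p_b$ and the last two to independent uniform points. For $P\in\mathcal P$, define $\Psi P$ and $\mathrm{acc}(P,\xi)$ from the values of $P$ at the first $b$ unit vectors. Thus $\Psi(F\circ\pi)=\Psi F$.
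2) Draw a uniform generic tuple $r_1,\ldots,r_k$.
3) Draw $(\alpha,\beta)\in\mathbb F^k\times\mathbb F^4$ uniformly, subject to
$$\sum_i\alpha_iP(r_i)=\beta^T\Psi P\qquad\forall P\in\mathcal P. \tag{11}$$
4) Draw independent uniform $\gamma_1,\ldots,\gamma_k\in\mathbb K\setminus\{0\}$, and put $v_i=(\pi(r_i),\alpha_i/\gamma_i)$. A tuple $a\in\mathbb K^k$ is *allowed* if
$$\sum_i\gamma_ia_i\in\{\mathrm{Tr}(\beta^Ty):y\in\mathcal Y\}. \tag{12}$$

The *entries* of a tuple are the pairs $(v_i,a_i)$. All outcomes of these steps are equally likely, so listing them gives $K=2^{O(m\log Q)}$ constraints. Taking $P=F^*\circ\pi$ in (11) shows that every constraint allows the tuple whose entries are all true.

Any $k-2$ of the evaluations span the dual of $\mathcal P$. Hence, given Steps 1 and 2, $(\beta,\alpha_i,\alpha_{i'})$ is uniform for $i\ne i'$. The points $\pi(r_i)$ and $\pi(r_{i'})$ are also independent and uniform. Consequently $(v_i,v_{i'})$ is uniform on $\mathcal V^2$.

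The next lemma is the central step. Its averages are over the $K$ constraints.

*Lemma 4:* For large $n$, the following hold.

1) For each false pair, the average number of allowed tuples having that pair as their single false entry is at most $\rho/|\mathcal V|$.
2) Let $Y$ be any set of $\omega|\mathcal V|$ false pairs, where $\omega\le1/\rho$. The average number of allowed tuples with at least two false entries, all belonging to $Y$, is at most
$$\min\{\rho\omega,\ k^2q^k\omega^2\}. \tag{13}$$

## V. Analysis

We first prove Lemma 4 and then construct the dictionary.

### A. Local and Global Polynomials

We use the following form of the Arora–Sudan low-degree test [19]. There is an absolute constant $c_2$ with this property. Suppose a function $\mathbb F^\nu\to\mathbb F$ has average agreement at least $\delta$, over uniform lines, with the best univariate polynomial of degree at most $e$ on each line. If $Q\ge(2e\nu/\delta)^{c_2}$, then it agrees with a polynomial of total degree at most $e$ on at least a $(\delta/2)^{c_2}$ fraction of $\mathbb F^\nu$. Our $Q$ eventually meets this requirement for all fixed $e$ and $\delta$.

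*Lemma 5:* Fix an integer $s$ and $\delta>0$. Let $\mathcal B\subset\mathbb F^\nu\times\mathbb F$ contain at most $s$ points above each $\zeta$. For large $n$ there is a set $\mathcal F$ of $O(1)$ low-degree polynomials with the following property. With probability at least $1-\delta$ over Step 1, every $P\in\mathcal P$ satisfying

$$\Pr_r[(\pi(r),P(r))\in\mathcal B]\ge\delta \tag{14}$$

equals $F\circ\pi$ for some $F\in\mathcal F$. All bounds are uniform in $\mathcal B$.

*Proof:* Put $\delta_1=\delta^2/(4s^2)$ and $\delta_2=(\delta_1/2)^{c_2}/2$. Let $\mathcal F$ consist of the low-degree polynomials having at least a $\delta_2$ fraction of their graph in $\mathcal B$. Two such graphs overlap in an $O(1/Q)$ fraction, so inclusion–exclusion gives $|\mathcal F|\le\lceil2s/\delta_2\rceil$.

Delete these graphs from $\mathcal B$. Cover the remainder by the graphs of $s$ functions $f_1,\ldots,f_s$. Wherever a value is unspecified, use the $(3h+1)$st power of the first coordinate. Each $f_i$ agrees with any low-degree polynomial on at most a $\delta_2+o(1)$ fraction of points.

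Suppose $P$ satisfies (14) but is not $F\circ\pi$ for any $F\in\mathcal F$. It meets those restrictions on an $o(1)$ fraction of points. It therefore agrees with some $f_i\circ\pi$ on at least a $\delta/(2s)$ fraction. If such a $P$ exists with probability greater than $\delta$, then one index $i$ serves with probability greater than $\delta/s$.

For independent uniform $r,r'$, the pair $(\pi(r),\pi(r'))$ is within $O(1/Q)$ of uniform in total variation. Restricting $P$ to the line $r+xr'$ shows that $f_i$ has average line agreement at least $\delta^2/(2s^2)-o(1)\ge\delta_1$. The low-degree test gives global agreement at least $2\delta_2$, a contradiction. ■

### B. Counting False Tuples

*Proof of Lemma 4:* For the first part, fix a false pair $(v,a)$ and a position $i$. We have $v_i=v$ with probability $1/|\mathcal V|$. If all other entries are true, (12) requires

$$\gamma_i(a-a^*(v))=\mathrm{Tr}\big(\beta^T(y-\Psi F^*)\big)$$

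for some $y\ne\Psi F^*$. The vector $\beta$ is uniform given the test, $v_i$, and $\gamma_i$. This event thus has conditional probability at most $\ell/q$. Summing over positions proves the first part, since $k\ell/q\le\rho$.

The quadratic bound in (13) follows from pairwise independence of the $v_i$. It remains to prove the linear bound.

Let $g_1=g_2$ be the indicator of $Y$. Let $g_3,\ldots,g_k$ be the indicator of the union of $Y$ and the true pairs. By symmetry, the required average is at most $\binom k2\mathcal N$, where

$$\mathcal N=\mathrm E\sum_{a\text{ allowed}}\prod_i g_i(v_i,a_i).$$

*Fourier expansion.* Let $\chi:\mathbb K\to\{\pm1\}$ be a nontrivial additive character. With $\gamma$ uniform on $\mathbb K\setminus\{0\}$, define

$$\bar g_i(\zeta,\alpha,a)=\mathrm E_\gamma\, g_i((\zeta,\alpha/\gamma),a/\gamma)$$

$$\hat g_i(\zeta,u,\xi)=\mathrm E_\alpha\sum_a\bar g_i(\zeta,\alpha,a)\,\chi(\xi a+\mathrm{Tr}(\alpha u))$$

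for $u\in\mathbb F$ and $\xi\in\mathbb K$. Parseval's identity gives

$$\sum_u\hat g_i(\zeta,u,\xi)^2\le q^2,\qquad \frac1q\,\mathrm E_\zeta\sum_{u,\xi}\hat g_1(\zeta,u,\xi)^2\le\omega. \tag{15}$$

Bound the indicator of (12) by a sum over $y$, average over the $\gamma_i$, and expand in characters. The average over $(\alpha,\beta)$ retains only frequencies in the annihilator of the subspace (11). These satisfy $u_i=P(r_i)$ and $\xi y=\Psi P$ for a unique $P\in\mathcal P$. Taking absolute values gives

$$\mathcal N\le\frac1q\sum_{\xi\in\mathbb K}\mathrm E\sum_{P\in\mathcal P}\mathrm{acc}(P,\xi)\prod_i|\hat g_i(\pi(r_i),P(r_i),\xi)|. \tag{16}$$

If any one factor is omitted, the remaining product sums over $P$ to at most $q^{k-1}$. Indeed, split the remaining $2\kappa$ positions into two groups of size $\kappa$, and use Cauchy–Schwarz, genericity, and (15).

*Reduction to a bounded list.* For a constant $\delta_0>0$, let $\mathcal B$ contain the points $(\zeta,u)$ at which some $|\hat g_i(\zeta,u,\xi)|$ is at least $\delta_0$. There are at most $s=\lceil kq^3/\delta_0^2\rceil$ such points above each $\zeta$. Take $\mathcal F$ from Lemma 5.

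The polynomials $P$ having some $(\pi(r_i),P(r_i))\notin\mathcal B$ contribute at most $k\ell q^{k-1}\delta_0$ to (16).

Next consider those having all $k$ points in $\mathcal B$, but which are not restrictions from $\mathcal F$. Given $\pi,r_1,\ldots,r_\kappa$, there are at most $s^\kappa$ candidates. Outside the exceptional event of Lemma 5, each survives a fresh uniform $r_{\kappa+1}$ with probability less than $\delta$. Conditioning on genericity changes probabilities by $o(1)$. Their total contribution is therefore at most $\ell q^k(1+s^\kappa)\delta+o(1)$.

Given any constant $\epsilon_0>0$, we can choose $\delta_0$ and then $\delta$ so that these two contributions total at most $\epsilon_0+o(1)$.

For $F\in\mathcal F$, put $X_i(F,\xi)=\mathrm E_\zeta|\hat g_i(\zeta,F(\zeta),\xi)|$. Given the test, $\pi(r)$ and $\pi(r')$ are independent and uniform for all but an $O(1/Q)$ fraction of pairs $(r,r')$. The corresponding average over $\zeta=\pi(r)$ thus approximates $X_i$ with mean-square error $O(1/Q)$. Replacing the generic tuple by independent uniform points, we obtain

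$$\mathcal N\le\frac1q\sum_{\xi}\sum_{F\in\mathcal F}\mathrm E[\mathrm{acc}(F,\xi)]\prod_iX_i(F,\xi)+\epsilon_0+o(1). \tag{17}$$

*Evaluation of the list.* We have $X_1=X_2\le\omega$ and $X_i\le1+\omega\le2/\rho$. There are three kinds of terms in (17).

1) The term $(F,\xi)=(0,0)$ contributes at most $(\ell/q)\omega^2(2/\rho)^{k-2}$.
2) Suppose $F=\xi F^*$ with $\xi\ne0$, so that $\mathrm{acc}=1$. The function $\bar g_1$ is supported on false pairs and is invariant under scaling $(\alpha,a)$ by $\gamma$. On a false pair, $\chi(\gamma\xi(a-a^*))$ averages to $-1/(q-1)$. Hence $X_1=\omega/(q-1)$, and these terms total at most $(\omega^2/q)(2/\rho)^{k-2}$.
3) Every other term has $\mathrm E[\mathrm{acc}]\le\eta$ by Lemma 3. The members of $\mathcal F$ take distinct values at all but an $o(1)$ fraction of points. Thus (15) gives $q^{-1}\sum_{\xi,F}X_1^2\le\omega+o(1)$. These terms total at most $\eta\omega(2/\rho)^{k-2}+o(1)$.

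Since $\ell/q\le\eta$ and $\epsilon_0$ is arbitrary,

$$\binom k2\mathcal N\le\frac{3k^2}{2}\eta(2/\rho)^{k-1}\omega+o(1)\le\frac{\rho\omega}{2}+o(1)$$

uniformly in $Y$. For $\omega\ge\rho/(k^2q^k)$, the error is absorbed when $n$ is large. For smaller $\omega$, the quadratic bound already implies the linear one. ■

### C. The Dictionary

Let $J\ge8$ be a power of two, and use the preceding construction with $\rho=1/(kJ^4)$. Put

$$D=JK,\qquad N=J^3K,\qquad L=(J-1)K,\qquad \Delta=K/|\mathcal V|.$$

Each variable occupies each position in exactly $\Delta$ constraints. Pairwise uniformity implies $\Delta\ge|\mathcal V|$.

Create a column $(c,i,a)$ for every constraint $c$, index $1\le i\le J$, and allowed tuple $a$. Their number satisfies

$$N<JKq^{k-1}\le M\le JKq^k. \tag{18}$$

A column *contains* the entries of its tuple, and is *true* if all of them are true. Exactly $D$ columns are true.

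There are two kinds of rows. The $L$ *response rows* are indexed by $(c,l)$ with $2\le l\le J$. The *label rows* are indexed by $[c,a']$ with $a'\in\mathbb K$. The row $[c,a']$ is *owned* by the pair $(v_1(c),a')$, so each pair owns $\Delta$ rows.

Let $B$ be a $J\times J$ Hadamard matrix whose first row is all ones. Define $\Phi_0$ by giving column $(c,i,a)$ the value $B_{1i}$ in row $[c,a_1]$, the value $B_{li}$ in row $(c,l)$, and zero elsewhere.

A *random entry* will mean an independent uniform multiple of $4^{-M}$ in $[-1,1]$. Let $Z$ have a random entry divided by $\lceil\sqrt\Delta\rceil$ wherever a column contains the pair that owns the row, and zero elsewhere. For rational $\theta>0$, put

$$\Phi_1=\Phi_0+\theta Z.$$

The true columns are supported on the response rows and the $K$ label rows owned by true pairs. These are exactly $D$ rows. On them, the true columns form the square matrix

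$$I_K\otimes B+\theta Z' \tag{19}$$

where $Z'$ is a submatrix of $Z$.

We need one standard estimate [20, Th. 5.39]. Let $\Omega$ have $n_1$ rows of random entries, whose variance $\varsigma^2$ lies in $[1/3,1]$. There are absolute constants $c_3,c_4>0$ such that, for any fixed subspace of dimension $n_2$, with probability at least $1-2e^{-c_3t^2}$ all its unit vectors satisfy

$$\big|\,\|\Omega x\|_2/\varsigma-\sqrt{n_1}\,\big|\le c_4\sqrt{n_2}+t. \tag{20}$$

*Lemma 6:* Suppose $J$ exceeds a constant depending only on $h$. With probability $1-o(1)$, $\|Z\|=O(1)$ and the following holds. For every $\theta>0$ below a constant and every $x$ with at most $N$ nonzero entries,

$$\|x\|_2\le(1/\theta)^{O(\log\log M)}\|\Phi_1x\|_2. \tag{21}$$

*Proof:* Each pair is contained in at most $kJq^k\Delta$ columns. By (20) and a union bound, the block of $Z$ belonging to each pair has norm $O(1)$. The blocks have disjoint rows, and a column meets at most $k$ of them, so $\|Z\|=O(1)$. Also $\|\Phi_0\|=O(1)$, since $\Phi_0$ is block diagonal with blocks of bounded size.

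Fix a pair and at most $\Delta/J$ columns containing it. On these columns, $\Phi_0$ vanishes in at least $\Delta/2$ of the rows owned by the pair. Apply (20) to those rows of $Z$. There are at most $(ekJ^2q^k)^{\Delta/J}$ choices of columns. By (5), the logarithm of this number is an arbitrarily small multiple of $\Delta$ when $J$ is large. A union bound therefore shows that, with probability $1-o(1)$, every pair $p$ satisfies

$$\|(\Phi_1x)_{\text{rows owned by }p}\|_2\ge\frac{\theta}{10}\|x_{\text{columns containing }p}\|_2 \tag{22}$$

whenever at most $\Delta/J$ columns in the support of $x$ contain $p$.

Now let $x$ have at most $N$ nonzero entries, and let $\mathcal A_0$ be the columns in its support that are not true. Given $\mathcal A_i$, let $Y_i$ be the false pairs contained in more than $\Delta/J$ of its columns. Let $\mathcal A_{i+1}$ consist of the columns of $\mathcal A_i$ whose false entries all belong to $Y_i$. Write $\omega_i=|Y_i|/|\mathcal V|$. Counting incidences gives $\omega_0\le kJ^4=1/\rho$.

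By the first part of Lemma 4, a false pair is the single false entry of at most $J\rho\Delta\le\Delta/(2J)$ columns. Each pair in $Y_{i+1}$ therefore lies in at least $\Delta/(2J)$ columns of $\mathcal A_{i+1}$ with two or more false entries. The second part of that lemma gives

$$\omega_{i+1}\le2kJ^2\min\{\rho\omega_i,k^2q^k\omega_i^2\}\le\min\{\omega_i/2,\ O(\omega_i^2)\}.$$

After a bounded number of halvings, the decay is doubly exponential. Thus $Y_i$, and then $\mathcal A_{i+1}$, is empty for some $i=O(\log\log M)$.

Let $x_i$ be the restriction of $x$ to $\mathcal A_i$, and let $\Phi_f$ consist of the rows of $\Phi_1$ owned by false pairs. Every column in $\mathcal A_i\setminus\mathcal A_{i+1}$ contains a false pair outside $Y_i$. Summing the squares of (22) over those pairs yields

$$\|x_i-x_{i+1}\|_2\le\frac{10}{\theta}\|\Phi_fx_i\|_2,\qquad \|\Phi_fx_{i+1}\|_2\le O(1/\theta)\|\Phi_fx_i\|_2.$$

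True columns vanish on these rows, so $\Phi_fx_0=\Phi_fx$. Iteration bounds $\|x_0\|_2$ by the right side of (21). Finally, (19) has least singular value at least one for small $\theta$. Hence $\|x-x_0\|_2\le\|\Phi_1x\|_2+O(1)\|x_0\|_2$, which proves (21). ■

### D. Proof of Theorem 1

Choose the least power of two $J\ge4/\epsilon$ that exceeds a sufficiently large constant depending only on $h$. Let $T_1$ be the identity on the response rows and zero on the label rows. Draw a matrix $\Omega$ with $N$ rows of random entries, and output

$$\Phi=\Omega\Phi_1,\qquad T=\Omega T_1.$$

*Spark and dimensions.* By Lemma 6, every $N$ columns of $\Phi_1$ are independent. Each maximal minor of $\Phi$ is therefore a nonzero polynomial of degree $N$ in the entries of $\Omega$. By the Schwartz–Zippel bound, all are nonzero except with probability at most $2^MN4^{-M}$. Moreover, $D=N/J^2\le\epsilon N$. Equations (5) and (18) give $M/N\le\epsilon^{-A}$, with $A$ depending only on $h$.

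*Sources.* Since (19) is invertible, the true columns represent $T$ exactly. Their weights are the columns of the inverse of (19) indexed by the response rows. As $2D\le N$, this solution is $W_0$.

At $\theta=0$, these weights consist of $K$ diagonal blocks, each equal to $B^T/J$ with its first column removed. Their correlation matrix is

$$C_0=I_K\otimes\frac{JI_J-\mathbf 1\mathbf 1^T}{J-1}.$$

Its largest eigenvalue is $J/(J-1)\le1+\epsilon/2$, and its cumulative correlation is one. For small $\theta$, the weights change by $O(\theta)$ in operator norm and their row norms stay bounded below. Thus exactly $D$ sources are active and $\|C-C_0\|=O(\theta)$. This establishes (4).

*Requirement a).* Take $\theta=1/M$. Then $\mu\le1+O(\sqrt D/M)\le1+\epsilon$ for large $n$.

*Requirement b).* Take $\theta$ to be a sufficiently small constant. By (21), $\Phi_1$ has restricted condition number $(\log M)^{O(1)}$ at order $N$. There are at most $(eq^k)^{N/J}$ supports of size $N/J$. For large $J$, (20) and a union bound show that $\Omega/\sqrt N$ distorts norms by at most a constant on all the corresponding column spans. Since $N/J=JD\ge D/\epsilon$, requirement b) follows.

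*Decoding.* The support of $W_0$ reveals $a^*(v)$ for every variable. Nondegeneracy of the trace then determines every value of $F^*$, and hence $u^*$. Linear algebra recovers $\Lambda^*$ from $(u^*,1)$, and $x_i^*=\Lambda^*(x_i)$.

The construction and decoding take time

$$2^{O(m\log Q)}=2^{O(n^{15/h}\log^2n)}=2^{o(n_0^{c_0})}.$$

Suppose one of the classes in Theorem 1 had a polynomial-time solver. Run it on $(\Phi,T)$ up to its time bound, decode the result, and accept only if the resulting assignment satisfies the formula. An unsatisfiable formula is never accepted. A satisfiable formula is accepted with probability $\Omega(1/n_0)$. Repeating the procedure $O(n_0)$ times contradicts Hypothesis H. ■

## VI. Conclusion

Exactly orthogonal sources permit efficient recovery under a spark condition alone. Under Hypothesis H, no fixed relaxation $\lambda\le1+\epsilon$ of orthogonality preserves that guarantee. The tolerable relaxation shrinks polynomially with the redundancy of the dictionary. In terms of cumulative correlation, the constant one supplied by diagonal dominance and MUSIC cannot be improved.

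These are worst-case results in which the dictionary and sources are constructed together. They are consistent with the gradual degradation reported in [1] and with guarantees for sources drawn independently of the dictionary.

Several questions remain. We have not established NP-hardness, because the reduction has subexponential size. The exponent $A$ is large, and we do not know whether $\epsilon^*(R)$ has order $1/R$. Finally, every group of our sources has nearly full rank, but we do not show hardness under the further requirement that every $L$ sources be independent.

## Appendix: Proof of Proposition 1

The argument adapts the rank-function approach of [11]. Assume $D\ge1$. Let $S$ be the support of $W_0$, put $\alpha=N/(2M)$, and define the submodular function

$$\varphi(\mathcal A)=\mathrm{rank}[\Phi_{\mathcal A},T]-\alpha|\mathcal A|.$$

Then $\varphi(S)=(1-\alpha)D<N/2$. Since $\lambda\le1+\alpha$, every nonempty group of $s$ sources has rank greater than $(1-\alpha)s$.

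If $|\mathcal A\cup S|\le N$, full spark gives

$$\mathrm{rank}[\Phi_{\mathcal A},T]=|\mathcal A|+\mathrm{rank}\big((W_0)_{S\setminus\mathcal A}\big).$$

Hence $\varphi(\mathcal A)\ge(1-\alpha)|\mathcal A\cup S|$, strictly so if $S\not\subseteq\mathcal A$. Thus $\varphi(\mathcal A)>\varphi(S)$ unless $\mathcal A=S$.

If $|\mathcal A\cup S|>N$, delete elements of $\mathcal A\setminus S$ until the union has size $N$. The same identity shows that the original rank is at least $N-\alpha|S\setminus\mathcal A|$. Therefore $\varphi(\mathcal A)\ge N-\alpha M=N/2$.

So $S$ is the unique minimizer of $\varphi$. Submodular minimization finds it in polynomial time [21], and a linear solve gives $W_0$. ■
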